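\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\clip}{\operatorname{clip}}

\title{The Price of Robustness for Posterior Projection\\ Under Order Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stratigraphic constraints can be imposed on $n$ dated samples by projecting an unconstrained posterior onto the isotonic cone. The quadratic projection is $1$-Lipschitz, but one outlier can displace it without bound. We study how much stability must be given up to resist outliers that carry less than a fraction $\alpha<1/2$ of the weight of every upper and lower set of the order. On a chain with equal weights and $n\ge45/\alpha^2$, every such map that minimizes an even convex loss, vanishing only at zero, has Euclidean Lipschitz constant at least $\alpha\sqrt n/10$. This holds even if the whole loss function is chosen from the data. In contrast, averaging the Huber or log-cosh projection over a linear tilt gives a resistant map with weighted $\ell_p$ constant at most $(1-2\alpha)^{-1/p}$, for every partial order, all weights and all $p$. This value is asymptotically optimal among translation-equivariant maps when the width of the order times the largest weight is negligible against the total weight. For $p=2$, we find the exact optimum over equivariant projections for every order and every family of contamination patterns. In the Gaussian model, the lower bounds of order $\sqrt n$ and $(1-2\alpha)^{-1/p}$ and the matching construction carry over to projected posteriors in Wasserstein distance.
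\end{abstract}

\section{Introduction}

The ages of samples taken from a sedimentary or archaeological sequence are partially ordered by their stratigraphic position. Posterior projection uses this information after sampling: each draw from an unconstrained posterior is replaced by an ordered chronology \citep{dunson,astfalck}. The usual map is weighted isotonic regression. It never expands distances \citep[see][for other norms on a chain]{yang}, so it amplifies neither an error in the measurements nor an error of the sampler. This property also underlies the Bayes risk comparison of \citet[Corollary~1]{astfalck}.

Some dates, however, carry large offsets. \citet{bpg} show that the quadratic projected posterior drifts linearly with a single offset. They replace the quadratic loss by a Huber loss, a monotone baseline with sparse spikes (MBL), or a log-cosh loss. They also name two drawbacks: the Wasserstein characterization of the quadratic map is lost, and the hyperparameter is hard to choose. This leads us to ask how much of the stability of the quadratic projection any robust map can keep, and whether a better loss or a better tuning rule can reach that limit.

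\citet{alvarez} obtained the influence function and breakdown results for isotonic M-estimators on a line. Trade-offs between accuracy and sensitivity to replaced observations are known for mean estimation \citep{iverson}. We are not aware of earlier bounds relating the resistance of an isotonic map to its $\ell_p$ Lipschitz constant for finite $p$.

We make three contributions. First, we compute the smallest Euclidean Lipschitz constant of a translation-equivariant projection that resists a prescribed family of contamination patterns, for every order and all weights (Theorem~\ref{thm:exact}). Resisting a fraction $\alpha$ of outliers on a long, narrow order with comparable weights costs at least $(1-2\alpha+o(1))^{-1/p}$ in $\ell_p$ (Corollary~\ref{cor:width}).

Second, we show that no choice of even convex loss comes near this limit. On a chain with equal weights and for fixed $\alpha$, every resistant map defined by such a loss has a constant of order at least $n^{1/p}$ (Theorem~\ref{thm:loss}). The loss may depend on the data in any way, so the bound covers all rules for selecting a hyperparameter.

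Third, we construct a resistant projection with constant at most $(1-2\alpha)^{-1/p}$ on every order and for all $p$ at once (Theorem~\ref{thm:upper}). It needs no Tikhonov regularization. Its Huber version equals the quadratic projection when the residuals are small. With equal weights, $k$ outliers then push at most $k/\alpha$ ages beyond a fixed tolerance (Proposition~\ref{prop:local}).

The construction combines known ideas. It averages fits over a range of quantile levels, as the L-estimators of \citet{koenker} do in linear regression. Its losses are smoothed quantile losses in the sense of \citet{fernandes}. As the smoothing vanishes, it becomes the trimmed mean of the isotonic distributional regression of \citet{henzi}. The new point is that this average has a dimension-free Lipschitz constant on every partial order, and that the constant is optimal.

Section~\ref{sec:background} defines resistance and stability. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} constructs the map. Section~\ref{sec:posterior} transfers the results to posterior distributions.

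\section{Background}\label{sec:background}

Let $G=(V,E)$ be a directed acyclic graph (DAG) on $V=\{1,\dots,n\}$, and let
\[
\P=\{\theta\in\R^n:\ \theta_i\le\theta_j\text{ for all }(i,j)\in E\}.
\]
A set $U\subset V$ is an \emph{upper set} if $\1_U\in\P$ and a \emph{lower set} if $-\1_U\in\P$. The \emph{width} $b$ is the largest number of pairwise incomparable samples. The weights $w_i>0$ are fixed. We write
\[
w(S)=\sum_{i\in S}w_i,\qquad w_{\max}=\max_iw_i,\qquad
\norm{x}_p=\Big(\sum_iw_i|x_i|^p\Big)^{1/p},\qquad\norm{x}_\infty=\max_i|x_i|.
\]
Throughout, $1\le p<\infty$. Scalar functions and inequalities act on vectors coordinatewise, and $\clip_s(r)=\max(-s,\min(s,r))$.

The quadratic projection is $T_\P(x)=\arg\min_{\theta\in\P}\norm{\theta-x}_2$. It is order preserving, commutes with the addition of constants, and preserves $\sum_iw_ix_i$ \citep{robertson}. The first two properties make it $1$-Lipschitz for $\norm{\cdot}_\infty$. The first and third make it $1$-Lipschitz for $\norm{\cdot}_1$, because $|T_\P(x)-T_\P(y)|\le T_\P(x\vee y)-T_\P(x\wedge y)$ \citep{crandall}.

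A map $T:\R^n\to\R^n$ is \emph{equivariant} if $T(x+t\1)=T(x)+t\1$ for all $x$ and $t$. We call $T$ a \emph{projection} if it is equivariant, takes values in $\P$ and fixes every point of $\P$. These are the properties established in \citet[Proposition~3.6]{bpg}. We measure stability by
\[
L_p(T)=\sup_{x\ne y}\frac{\norm{T(x)-T(y)}_p}{\norm{x-y}_p}.
\]

We use a weak notion of robustness, which makes the lower bounds stronger. The map $T$ \emph{resists} a set $A\subset V$ if, for every $x$,
\[
\sup\{\norm{T(x+a)}_\infty:\ a_i=0\text{ for all }i\notin A\}<\infty .
\]
The position of $A$ matters. If the oldest sample of an ordered chronology is made older, no constraint is violated and every projection follows it. We therefore define the density
\[
d(A)=\max\Big\{\frac{w(A\cap U)}{w(U)}:\ U\text{ a non-empty upper or lower set}\Big\}.
\]
For $0<\alpha\le1/2$, we say that $T$ is \emph{$\alpha$-resistant} if it resists every $A$ with $d(A)<\alpha$.

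The map $T_\P$ has $L_2=1$ and resists no non-empty set, since it preserves the weighted sum. With a fixed hyperparameter, the unregularized Huber and log-cosh maps are $1/2$-resistant (Remark~\ref{rem:half}). The next example shows what the Huber map pays for this. Its loss $\rho_\delta$ is given by $\rho_\delta(0)=0$ and $\rho_\delta'=2\clip_\delta$.

\begin{example}\label{ex:reverse}
Take a chain of $n=2m+1$ samples with unit weights, and
\[
x=(a,\dots,a,z,-a,\dots,-a),\qquad a\ge|z|+2\delta,
\]
with $z$ in the middle. The quadratic projection is $(z/n)\1$. In the Huber problem, the scores of the $2m$ outer samples cancel and the fit is $z\1$. One measurement thus moves all $n$ ages at unit rate, so $L_p\ge n^{1/p}$.
\end{example}

\begin{remark}\label{rem:tikhonov}
\citet{bpg} obtain uniqueness for the Huber and MBL maps by minimizing
\[
\sum_jw_j\rho_{\tau_j}(x_j-\theta_j)+\varepsilon\norm{\theta-T_\P(x)}_2^2
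\]
over $\P$. For fixed $\varepsilon>0$, this map resists no non-empty set, however the thresholds $\tau_j$ are chosen. Indeed, for $x=a\1_{\{i\}}$ with $a>0$, stationarity in the direction $\1$ gives
\[
\varepsilon w_ia=\varepsilon\sum_jw_j\theta_j-\sum_jw_j\clip_{\tau_j}(x_j-\theta_j)\le(1+\varepsilon)\,w(V)\norm{\theta}_\infty .
\]
This drift is very slow for their value $\varepsilon=10^{-7}$. We study the unregularized problems and allow any selection of a minimizer, which includes the limit $\varepsilon\to0$.
\end{remark}

\section{Lower bounds for the projection map}\label{sec:lower}

\subsection{Arbitrary projections}

We start with two obstructions. The first is a quantitative form of the equivariance argument that bounds a breakdown point by $1/2$ \citep{donoho}.

\begin{proposition}\label{prop:two}
Let $T:\R^n\to\R^n$ resist $A$ and $B$, with $L_p(T)<\infty$.
\begin{enumerate}[(i)]
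\item If $T$ is equivariant, then $L_p(T)^p\,w(V\setminus(A\cup B))\ge w(V)$.
\item If $T$ fixes every point of $\P$, then $L_p(T)^p\,(1-d(A))\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Put $x=t\1_A$ and $y=t\1-t\1_{B\setminus A}$, so that $y-x=t\1_{V\setminus(A\cup B)}$. As $t\to\infty$, we have $T(x)=O(1)$ and $T(y)=t\1+O(1)$. Divide the Lipschitz inequality by $t$.

(ii) Let $U$ be a non-empty upper set, and put $x=t\1_{U\cap A}$ and $y=t\1_U$ with $t\to\infty$. Then $T(x)=O(1)$ and $T(y)=y$, so $L_p(T)^p\,w(U\setminus A)\ge w(U)$. For a lower set, let $t\to-\infty$.
\end{proof}

In particular, no $1$-Lipschitz projection resists even one outlier. For the weighted Euclidean norm, there is no further obstruction.

\begin{theorem}\label{thm:exact}
For any DAG, any weights and any non-empty family $\A$ of subsets of $V$, set
\[
\Lambda^2=\max\Big\{\max_{A\in\A}\frac1{1-d(A)},\ \max_{A,B\in\A}\frac{w(V)}{w(V\setminus(A\cup B))}\Big\}\in[1,\infty].
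\]
Every projection that resists all members of $\A$ has $L_2\ge\Lambda$. If $\Lambda<\infty$, some such projection has $L_2=\Lambda$.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:two}. Assume $\Lambda<\infty$. Let $\mathcal D$ consist of $\P$ and of all vectors $t\1+a$ with $t\in\R$ and $a$ supported on a member of $\A$. Set $T_0(\theta)=\theta$ on $\P$, and $T_0(t\1+a)=t\1$.

If $a$ and $a'$ are supported on $A,B\in\A$, then
\[
\norm{(t\1+a)-(t'\1+a')}_2^2\ge w(V\setminus(A\cup B))\,(t-t')^2\ge\Lambda^{-2}\norm{t\1-t'\1}_2^2 .
\]
For $\theta\in\P$ and $s>0$, the set $U_s=\{i:(\theta_i-t)^2>s\}$ is the disjoint union of an upper set and a lower set. Hence
\[
\norm{\theta-(t\1+a)}_2^2\ge\int_0^\infty w(U_s\setminus A)\,ds\ge(1-d(A))\int_0^\infty w(U_s)\,ds\ge\Lambda^{-2}\norm{\theta-t\1}_2^2 .
\]
These inequalities show that $T_0$ is well defined and $\Lambda$-Lipschitz on $\mathcal D$.

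A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant \citep{kirszbraun}. Composing such an extension with $T_\P$ shows that the set $\mathcal K$ of $\Lambda$-Lipschitz extensions $T:\R^n\to\P$ of $T_0$ is non-empty. This set is convex. It is also compact for pointwise convergence, since it is closed and $\norm{T(x)}_2\le\Lambda\norm{x}_2$.

The operators $T\mapsto T(\cdot+t\1)-t\1$ form a commuting family of continuous affine maps of $\mathcal K$ into itself. By the Markov--Kakutani theorem they have a common fixed point $T$, which is a projection. If $a$ is supported on $A\in\A$, then $T(a)=0$, so $\norm{T(x+a)}_2\le\Lambda\norm{x}_2$. Thus $T$ resists $A$.
\end{proof}

This optimal map is not explicit, and its bound on the drift depends on the whole chronology. Section~\ref{sec:upper} removes both defects for $\alpha$-resistance. The next result gives the value to aim for.

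\begin{corollary}\label{cor:width}
On a DAG of width $b$, every equivariant $\alpha$-resistant map $T:\R^n\to\R^n$ satisfies
\begin{equation}\label{eq:width}
L_p(T)\ge\Big(1-2\alpha+\frac{13\,b\,w_{\max}}{w(V)}\Big)^{-1/p}.
\end{equation}
\end{corollary}

\begin{proof}
Fix $0<\beta<\alpha$. By the theorem of \citet{dilworth}, $V$ can be partitioned into $b$ chains. Along each chain $C$, we assign the samples in increasing order to three classes $A,B,N$, with target proportions $\beta,\beta,1-2\beta$.

The \emph{excess} of a class on a segment is its weight in the segment minus its target share of the weight of the segment. The three excesses sum to zero. Assign each sample to a class whose excess on the preceding samples is non-positive. On every initial segment, all excesses are then at most $w_{\max}$, and hence at least $-2w_{\max}$. On every final segment they are at most $3w_{\max}$.

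Now remove the first elements of $A\cap C$ until a weight of at least $w_{\max}$ has been removed. Then remove its last elements until a further $3w_{\max}$ has been removed. Stop if the class becomes empty. At most $6w_{\max}$ is removed in total. An initial or final segment that still meets $A$ contains all the elements removed at its end. So $A$ now has a proportion at most $\beta$ of the weight of every such segment. Treat $B$ in the same way.

An upper or lower set meets each chain in a final or initial segment. Therefore $d(A),d(B)\le\beta<\alpha$. Moreover
\[
w(V\setminus(A\cup B))\le(1-2\beta)\,w(V)+(1+6+6)\,b\,w_{\max}.
\]
Apply Proposition~\ref{prop:two}(i) and let $\beta\to\alpha$.
\end{proof}

\subsection{Projections defined by a loss}

In this subsection $G$ is the chain $1\to2\to\dots\to n$ and the weights are equal. We may take $w_i=1$. A \emph{loss} is an even convex function $\rho:\R\to[0,\infty)$ that vanishes exactly at $0$. The set
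\[
\Theta_\rho(x)=\arg\min_{\theta\in\P}\sum_{i=1}^n\rho(x_i-\theta_i)
\]
is non-empty, compact and convex. With equal weights, the Huber, MBL and log-cosh problems all have this form.

Example~\ref{ex:reverse} can be defeated by tuning, since a threshold larger than the residuals restores the quadratic fit. A loss chosen from the data could also place its curvature exactly at the observed residuals. The following theorem shows that no such device is compatible with resistance. The tolerance $c$ will allow us to apply it to posterior means.

\begin{theorem}\label{thm:loss}
Let $0<\alpha\le1/2$ and $n\ge45/\alpha^2$. On the chain with equal weights, let $T:\R^n\to\R^n$ be $\alpha$-resistant. Suppose that there is $c<\infty$ such that, for every $x$, some loss $\rho_x$ and some $\theta\in\Theta_{\rho_x}(x)$ satisfy $\norm{T(x)-\theta}_\infty\le c$. Then
\begin{equation}\label{eq:loss}
L_p(T)\ge\frac12\Big(\frac{2\alpha^2n}{45}\Big)^{1/p}.
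\end{equation}
In particular, $L_2(T)\ge\alpha\sqrt n/10$.
\end{theorem}

The proof uses two groups of outliers. To resist the first, the score must reach a fixed fraction of its value at large residuals within a bounded range. The second is an inverted section with evenly spaced dates, whose scores telescope. Only $O(1/\alpha)$ samples are then needed to move this whole section.

\begin{proof}
We may assume $L_p(T)<\infty$, so that $T$ is continuous.

\smallskip\noindent\emph{The data.}
Set $m=\lfloor\alpha n/8\rfloor$ and $K=\lfloor n/(2m)\rfloor+1$. Since $\alpha n\ge90$ and $\alpha^2n\ge45$,
\[
m\ge\alpha n/9,\qquad K\le5/\alpha\le m,\qquad Km>n/2 .
\]
Split the chain into consecutive segments $I_1,I_2,I_3,I_4$, with $|I_2|=2m+K$ and $|I_3|=m$, and with $|I_1|$ and $|I_4|$ differing by at most one. The set $A=I_2\cup I_3$ has $|A|\le4m\le\alpha n/2$. An upper or lower set that meets $A$ contains $I_4$ or $I_1$, so
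\[
d(A)\le\frac{2|A|}{n+|A|-1}<\alpha .
\]
Fix $R>4c$. By resistance, there is $B<\infty$ such that $\norm{T(x)}_\infty\le B$ whenever $x=0$ on $I_1$ and $x=R$ on $I_4$. Put $D=2(B+c)$. For such an $x$, the minimizer $\theta$ in the hypothesis satisfies $\norm{\theta}_\infty\le D/2$. It also satisfies $\theta_n\ge R$, because the last coordinate can always be raised. Thus $D\ge2R$. For $|z|\le D$, define
\[
x^z=\Big(\underbrace{0,\dots,0}_{I_1},\
\underbrace{mD,\dots,2D,D,\overbrace{z,\dots,z}^{K},-D,-2D,\dots,-mD}_{I_2},\
\underbrace{(m+2)D,\dots,(m+2)D}_{I_3},\
\underbrace{R,\dots,R}_{I_4}\Big).
\]

\smallskip\noindent\emph{Optimality conditions.}
Fix $z$, write $x=x^z$, and let $\rho$ and $\theta$ be given by the hypothesis. Let $g$ be the average of the left and right derivatives of $\rho$. It is odd, non-decreasing, and positive on $(0,\infty)$. Say that $S$ can be raised, or lowered, if $\theta+\epsilon\1_S$, or $\theta-\epsilon\1_S$, lies in $\P$ for small $\epsilon>0$. Taking one-sided derivatives and using convexity gives
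\begin{align}
\sum_{i\in S}g(x_i-t)&\le0&&\text{if $S$ can be raised and $t>\theta_i$ on $S$},\label{eq:raise}\\
\sum_{i\in S}g(x_i-t)&\ge0&&\text{if $S$ can be lowered and $t<\theta_i$ on $S$}.\label{eq:lower}
\end{align}
If $\theta_j<\theta_{j+1}$, then $\{j\}$ can be raised and $\{j+1\}$ can be lowered. This forces $x_j\le\theta_j<\theta_{j+1}\le x_{j+1}$. Hence $\theta$ is constant on every segment where $x$ is non-increasing. Let $h$ be its value on $I_2$ and $q$ its value on $I_3\cup I_4$. Then $h\le q$ and $R\le q\le D/2$.

\smallskip\noindent\emph{The score at $q$.}
Set $F=g((m+1)D)$. Apply \eqref{eq:raise} to $S=I_3\cup I_4$ with $t=q+R\le D$. This gives $mF\le|I_4|\,g(q)$. Since $|I_4|\le n/2<Km$,
\begin{equation}\label{eq:saturate}
K\,g(q)>F .
\end{equation}

\smallskip\noindent\emph{If $z\ge2q$, then $h=q$.}
Otherwise $I_2$ can be raised, and \eqref{eq:raise} with $t=q$ gives
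\[
K\,g(z-q)\le\sum_{l=1}^m\big[g(lD+q)-g(lD-q)\big].
\]
The intervals $[lD-q,lD+q]$ have disjoint interiors and lie in $[0,(m+1)D]$. The right side is therefore at most $F$. The left side is at least $Kg(q)$, which contradicts \eqref{eq:saturate}.

\smallskip\noindent\emph{If $z<0$, then $h\le0$.}
Otherwise $S=\{i\in I_1\cup I_2:\theta_i>0\}$ contains $I_2$ and can be lowered. Since $g$ is odd, \eqref{eq:lower} with $t=0$ reads $Kg(z)\ge0$, which is false.

\smallskip\noindent\emph{Comparison of two data vectors.}
By the last step and continuity, $T(x^0)\le c$ on $I_2$. The continuous function $z\mapsto z-2(T(x^z)_n+c)$ is negative at $0$ and non-negative at $D$. Let $z^*$ be a zero. At $z^*$ we have $|q-T(x^{z^*})_n|\le c$, so
\[
z^*\ge2q\ge2R,\qquad q\ge z^*/2-2c .
\]
Hence $h=q$ there, and $T(x^{z^*})\ge z^*/2-3c$ on $I_2$. The vectors $x^{z^*}$ and $x^0$ differ by $z^*$ in exactly $K$ coordinates. Therefore
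\[
L_p(T)\ge\frac{(2m)^{1/p}(z^*/2-4c)}{K^{1/p}z^*}\ge\Big(\frac{2m}{K}\Big)^{1/p}\Big(\frac12-\frac{2c}{R}\Big).
\]
Let $R\to\infty$ and use $2m/K\ge2\alpha^2n/45$.
\end{proof}

\section{An optimally stable projection map}\label{sec:upper}

\subsection{Averaging over a tilt}

We return to an arbitrary DAG with arbitrary weights. Let $g$ be the normalized Huber or log-cosh score,
\[
g(r)=\clip_1(r/\delta)\qquad\text{or}\qquad g(r)=\tanh(r/\kappa),
\]
with $\delta>0$ or $\kappa>0$ fixed, and let $\rho(r)=\int_0^rg$. For $|u|<1$, the \emph{tilted} objective
\[
H_u(\theta;x)=\sum_{i=1}^nw_i\big[\rho(x_i-\theta_i)-u\,\theta_i\big]
\]
is convex and coercive. Let $\theta^u(x)$ be any minimizer over $\P$. The value $u=0$ gives the unregularized Huber and log-cosh maps of \citet{bpg}. For $0<\alpha<1/2$, we set
\begin{equation}\label{eq:map}
T_\alpha(x)=\frac1{2\gamma}\int_{-\gamma}^{\gamma}\theta^u(x)\,du,\qquad\gamma=1-2\alpha .
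\end{equation}
Lemma~\ref{lem:level} shows that this integral exists and does not depend on the choice of minimizers. Below, ``by symmetry'' means reversing all edges and changing the signs of $x$, $\theta$ and $u$.

\begin{lemma}\label{lem:exchange}
Let $\theta=\theta^u(x)$ and $\vartheta\in\P$. Let $S$ be a set of the form $\{i:\theta_i-\vartheta_i>s\}$ or $\{i:\theta_i>t,\ \vartheta_i<s\}$. Then
\begin{equation}\label{eq:ex1}
\sum_{i\in S}w_i\big[g(x_i-\theta_i)+u\big]\ge0 .
\end{equation}
If $\vartheta=T_\P(y)$, then also
\begin{equation}\label{eq:ex2}
\sum_{i\in S}w_i(y_i-\vartheta_i)\le0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $(i,j)\in E$. If $\theta_i=\theta_j$ and $j\in S$, then $i\in S$ because $\vartheta_i\le\vartheta_j$. If $\vartheta_i=\vartheta_j$ and $i\in S$, then $j\in S$ because $\theta_i\le\theta_j$. Hence $\theta-\epsilon\1_S$ and $\vartheta+\epsilon\1_S$ lie in $\P$ for small $\epsilon>0$. The two inequalities are the first-order conditions in these directions.
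\end{proof}

The next lemma is a form of the known description of isotonic fits by their level sets \citep[see][]{jordan}. It expresses all the tilted fits through the quadratic projection.

\begin{lemma}\label{lem:level}
Let $v_i(t;x)=T_\P\big(g(x-t\1)\big)_i$. This function is continuous and non-increasing in $t$, and every minimizer satisfies
\begin{equation}\label{eq:level}
v_i\big(\theta^u_i(x);x\big)=-u\qquad\text{for all }i\in V.
\end{equation}
Consequently, $\theta^u(x)$ is increasing in $u$, and it is unique for all but countably many $u$.
\end{lemma}

\begin{proof}
Continuity and monotonicity follow from those of $g$ and $T_\P$. Fix $t$, and write $\theta=\theta^u(x)$ and $v=v(t;x)$. Suppose that $S=\{i:\theta_i>t,\ v_i<-u\}$ is non-empty. Lemma~\ref{lem:exchange}, with $y=g(x-t\1)$, gives
\[
0\le\sum_{i\in S}w_i[g(x_i-\theta_i)+u]\le\sum_{i\in S}w_i[g(x_i-t)+u]\le\sum_{i\in S}w_i[v_i+u]<0,
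\]
a contradiction. Thus $v_i(t;x)\ge-u$ for $t<\theta_i$. By symmetry, $v_i(t;x)\le-u$ for $t>\theta_i$. Continuity gives \eqref{eq:level}, and monotonicity in $u$ follows. Finally, a monotone function has at most countably many level sets with more than one point.
\end{proof}

\subsection{Resistance and stability}

\begin{theorem}\label{thm:upper}
For every DAG, all weights and every $0<\alpha<1/2$, the map $T_\alpha$ is an $\alpha$-resistant projection, and
\[
L_p(T_\alpha)\le(1-2\alpha)^{-1/p}\qquad\text{for all }1\le p<\infty .
\]
More precisely, let $d(A)<\alpha$ and let $s>0$ satisfy $g(s)>1-2(\alpha-d(A))$. For the Huber score one may take $s=\delta$. Then
\begin{equation}\label{eq:range}
\min_{j\notin A}x_j-s\le T_\alpha(x)_i\le\max_{j\notin A}x_j+s\qquad\text{for all $x$ and $i$}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Projection.} The values of $T_\alpha$ lie in the closed convex set $\P$. Adding a constant to both $x$ and $\theta$ changes $H_u$ by a constant, so $T_\alpha$ is equivariant. If $x\in\P$, the unique unconstrained minimizer $x+g^{-1}(u)\1$ is feasible. As $g^{-1}$ is odd on $(-1,1)$, its average over $u$ is $x$.

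\smallskip\noindent\emph{Resistance.} Let $S=\{i:\theta_i^\gamma(x)>\max_{j\notin A}x_j+s\}$. This is an upper set, so $w(S\cap A)\le d(A)w(S)$. The score $g(x_i-\theta^\gamma_i)$ is at most $-g(s)$ on $S\setminus A$, and at most $2-g(s)$ on $S\cap A$. By \eqref{eq:ex1} with a constant $\vartheta$,
\[
0\le\big[\gamma-g(s)+2d(A)\big]\,w(S).
\]
The bracket is negative, so $S$ is empty. Since $T_\alpha(x)\le\theta^\gamma(x)$, the upper bound in \eqref{eq:range} follows. The lower bound follows by symmetry.

\smallskip\noindent\emph{The case $p=1$.} Draw $u$ uniformly from $[-\gamma,\gamma]$. By \eqref{eq:level}, $\theta_i^u(x)>t$ if $u>-v_i(t;x)$, and $\theta_i^u(x)<t$ if $u<-v_i(t;x)$. Hence
\[
\Pr\big(\theta_i^u(x)>t\big)=\varphi\big(v_i(t;x)\big),\qquad\varphi(v)=\frac{\gamma+\clip_\gamma(v)}{2\gamma}.
\]
A difference of means is the integral of the difference of survival functions, so
\begin{equation}\label{eq:layer}
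T_\alpha(x)_i-T_\alpha(y)_i=\int_\R\big[\varphi(v_i(t;x))-\varphi(v_i(t;y))\big]\,dt .
\end{equation}
The function $\varphi$ is $1/(2\gamma)$-Lipschitz, and $T_\P$ is $1$-Lipschitz for $\norm{\cdot}_1$. Therefore
\begin{equation}\label{eq:l1}
\norm{T_\alpha(x)-T_\alpha(y)}_1\le\frac1{2\gamma}\sum_iw_i\int_\R|g(x_i-t)-g(y_i-t)|\,dt=\frac1\gamma\norm{x-y}_1 .
\end{equation}
The equality holds because $g$ increases from $-1$ to $1$.

\smallskip\noindent\emph{The case $p>1$.} By \eqref{eq:layer}, $T_\alpha$ is order preserving. Being equivariant, it is $1$-Lipschitz for $\norm{\cdot}_\infty$. We interpolate by truncation, as in \citet{brezis}. For $s>0$, put $z=y+\clip_s(x-y)$. Then $\norm{T_\alpha(z)-T_\alpha(y)}_\infty\le s$, and \eqref{eq:l1} gives
\[
\sum_iw_i\big(|T_\alpha(x)_i-T_\alpha(y)_i|-s\big)_+\le\norm{T_\alpha(x)-T_\alpha(z)}_1\le\frac1\gamma\sum_iw_i\big(|x_i-y_i|-s\big)_+ .
\]
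Multiply by $p(p-1)s^{p-2}$ and integrate over $s>0$. This yields $\norm{T_\alpha(x)-T_\alpha(y)}_p^p\le\gamma^{-1}\norm{x-y}_p^p$.
\end{proof}

Combine this theorem with Corollary~\ref{cor:width}. For fixed $\alpha<1/2$ and any sequence of weighted DAGs with $b\,w_{\max}/w(V)\to0$,
\[
\inf\{L_p(T):\ T\text{ an $\alpha$-resistant projection}\}\longrightarrow(1-2\alpha)^{-1/p}.
\]
For instance, $1/4$-resistance costs a factor $\sqrt2$ in the Euclidean norm. In Example~\ref{ex:reverse} with $n\gamma\ge1$, formula \eqref{eq:layer} gives $T_\alpha(x)=\frac{z}{\gamma n}\1$, in place of the Huber fit $z\1$.

\begin{remark}\label{rem:half}
The proof of \eqref{eq:range} also applies with $\gamma=0$ and $\alpha=1/2$. So every selection of $\theta^0(x)$ is $1/2$-resistant. On a chain with equal weights, the log-cosh map is single-valued and $1$-Lipschitz for $\norm{\cdot}_\infty$ by Lemma~\ref{lem:sup} below. It thus has $L_p\le n^{1/p}$, and the power of $n$ in Theorem~\ref{thm:loss} is exact.
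\end{remark}

\begin{remark}
Each $\theta^u$ solves a separable, convex and differentiable isotonic problem, as do the maps of \citet{bpg}. By monotonicity in $u$, the midpoint rule with $N$ tilts approximates \eqref{eq:map} coordinatewise within $(\theta^\gamma-\theta^{-\gamma})/N$. The Lipschitz bound concerns the exact integral.
\end{remark}

\subsection{Effect on the uncontaminated samples}

Resistance only keeps the chronology bounded. For the Huber score we can also bound the total weight of the displaced samples, wherever the outliers lie.

\begin{proposition}\label{prop:local}
Let $T_\alpha$ be built from the Huber score.
\begin{enumerate}[(i)]
\item For all $x\in\R^n$, $\vartheta\in\P$ and $e\ge0$,
\[
w\{i:|T_\alpha(x)_i-\vartheta_i|>e+2\alpha\delta\}\le\frac1\alpha\,w\{i:|x_i-\vartheta_i|>e\}.
\]
\item Let $r=x-T_\P(x)$, and let $s>0$ satisfy $\norm{r}_\infty+s\le2\alpha\delta$. For every $a$ supported on a set $A$,
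\[
w\{i:|T_\alpha(x+a)_i-T_\P(x)_i|>s\}\le\frac{2\delta}{s}\,w(A).
\]
In particular, $T_\alpha(x)=T_\P(x)$ whenever $\norm{r}_\infty<2\alpha\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $v_i(\cdot;x)$ is $1/\delta$-Lipschitz. By \eqref{eq:level}, $\theta^\gamma-\theta^u\ge\delta(\gamma-u)\1$ for $u<\gamma$. Averaging over $u$ gives
\begin{equation}\label{eq:sandwich}
T_\alpha\le\theta^\gamma-\gamma\delta\1 .
\end{equation}

(i) By \eqref{eq:sandwich}, the set $\{T_\alpha(x)-\vartheta>e+2\alpha\delta\}$ is contained in $S=\{\theta^\gamma(x)-\vartheta>e+\delta\}$. On $S$, the score $g(x_i-\theta^\gamma_i)$ equals $-1$ unless $x_i-\vartheta_i>e$. So \eqref{eq:ex1} gives
\[
0\le-2\alpha\,w(S)+2\,w\{x-\vartheta>e\}.
\]
Add the symmetric bound for negative deviations.

(ii) Let $\theta=\theta^\gamma(x+a)$ and $S=\{\theta-T_\P(x)>\gamma\delta+s\}$. By \eqref{eq:sandwich}, $S$ contains $\{T_\alpha(x+a)-T_\P(x)>s\}$. If $i\in S$ and $a_i\le0$, then $x_i+a_i-\theta_i<r_i-\gamma\delta-s$, and the right side is at least $-\delta$. Hence
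\[
\delta\,[g(x_i+a_i-\theta_i)+\gamma]\le r_i-s .
\]
If $a_i>0$, the left side is at most $(2-2\alpha)\delta\le r_i-s+2\delta$. By \eqref{eq:ex1} and \eqref{eq:ex2},
\[
0\le\sum_{i\in S}w_ir_i-s\,w(S)+2\delta\,w\{a>0\}\le-s\,w(S)+2\delta\,w\{a>0\}.
\]
Add the symmetric bound. For the last assertion, take $a=0$ and let $s\to0$.
\end{proof}

\section{Posterior projection}\label{sec:posterior}

Consider independent Gaussian measurements with known variances $\sigma_i^2=1/w_i$ and a flat prior. The unconstrained posterior is then $\Pi(\cdot\mid M)=\mathcal N(M,\operatorname{diag}(\sigma_i^2))$.

A \emph{procedure} assigns to each $M\in\R^n$ a distribution $Q_M$ on $\R^n$ with finite $p$-th moment. We call it equivariant, or $\alpha$-resistant, if its mean $\mu(M)$ is. Its stability is
\[
S_p=\sup_{M\ne M'}\frac{\mathcal W_p(Q_M,Q_{M'})}{\norm{M-M'}_p},
\]
where $\mathcal W_p$ is the Wasserstein distance of order $p$ for the norm $\norm{\cdot}_p$. The quadratic projected posterior has $S_2=1$.

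In the pipeline of \citet{bpg}, the loss is selected from $M$ and then applied to every draw. To cover this case we need a standard lattice argument \citep{topkis}.

\begin{lemma}\label{lem:sup}
For every loss $\rho$, each $\vartheta\in\Theta_\rho(y)$ lies within $\norm{x-y}_\infty$ of $\Theta_\rho(x)$ in the maximum norm.
\end{lemma}

\begin{proof}
Write $H(\theta;x)=\sum_i\rho(x_i-\theta_i)$. If $x\le x'$, convexity of $\rho$ gives
\[
H(\theta\wedge\theta';x)+H(\theta\vee\theta';x')\le H(\theta;x)+H(\theta';x').
\]
The cone $\P$ is closed under $\wedge$ and $\vee$. So if $\theta\in\Theta_\rho(x)$ and $\theta'\in\Theta_\rho(x')$, then $\theta\wedge\theta'\in\Theta_\rho(x)$ and $\theta\vee\theta'\in\Theta_\rho(x')$.

Let $e=\norm{x-y}_\infty$ and $\theta\in\Theta_\rho(x)$. Apply this fact first to $x\le y+e\1$ and then to $y-e\1\le x$. It shows that $(\vartheta-e\1)\vee\big(\theta\wedge(\vartheta+e\1)\big)\in\Theta_\rho(x)$, and this vector is within $e$ of $\vartheta$.
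\end{proof}

\begin{corollary}\label{cor:posterior}
Let $0<\alpha<1/2$. In the Gaussian model above, the following hold.
\begin{enumerate}[(i)]
\item For every equivariant $\alpha$-resistant procedure, $S_p$ is at least the right side of \eqref{eq:width}.
\item Take a chain with equal variances and $n\ge45/\alpha^2$. Let $Q_M$ be the image of $\Pi(\cdot\mid M)$ under a measurable selection of $\Theta_{\rho_M}$, where the loss $\rho_M$ depends on $M$ in any way. If this procedure is $\alpha$-resistant, then $S_p$ is at least the right side of \eqref{eq:loss}.
\item On every DAG, the procedure $Q_M=(T_\alpha)_\#\Pi(\cdot\mid M)$ is equivariant and $\alpha$-resistant, and $S_p\le(1-2\alpha)^{-1/p}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Jensen's inequality gives $\norm{\mu(M)-\mu(M')}_p\le\mathcal W_p(Q_M,Q_{M'})$, so $S_p\ge L_p(\mu)$. Part (i) is then Corollary~\ref{cor:width} applied to $\mu$.

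Write an unconstrained draw as $M+\xi$, where the law of $\xi$ does not depend on $M$. In (ii), Lemma~\ref{lem:sup} places its image within $\norm{\xi}_\infty$ of the compact convex set $\Theta_{\rho_M}(M)$. The distance to a convex set is convex, so $\mu(M)$ lies within $c=\mathbb E\norm{\xi}_\infty$ of that set. Theorem~\ref{thm:loss} therefore applies to $\mu$.

For (iii), couple $T_\alpha(M+\xi)$ with $T_\alpha(M'+\xi)$ and use Theorem~\ref{thm:upper}. Equivariance passes to the mean, and resistance follows by taking expectations in \eqref{eq:range}.
\end{proof}

Part (i) is not limited to post-processing. It also applies to a full Bayesian outlier model whose posterior mean is equivariant and $\alpha$-resistant. The Lipschitz bound behind (iii) does not need Gaussianity: with fixed weights, $T_\alpha$ expands the distance $\mathcal W_p$ between any two distributions by at most $(1-2\alpha)^{-1/p}$. This covers a posterior and its MCMC approximation.

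Finally, we compare a robust draw with the draw that the quadratic method would have produced without contamination.

\begin{corollary}\label{cor:clean}
Let $n\ge2$ and $M_i\sim\mathcal N(\vartheta_i+a_i,\sigma_i^2)$ independently, with $\vartheta\in\P$ and $a$ supported on $A$. Let $\theta'\sim\Pi(\cdot\mid M)$, and use the Huber score with $\alpha\delta\ge6\sqrt{\log n}\,\max_i\sigma_i$. With probability at least $1-1/n$ over $(M,\theta')$,
\[
\sum_{i=1}^nw_i\min\Big\{\big(T_\alpha(\theta')_i-T_\P(\theta'-a)_i\big)^2,\ \alpha^2\delta^2\Big\}\le4\alpha\delta^2\,w(A).
\]
\end{corollary}

\begin{proof}
The vector $x=\theta'-a$ has coordinates $\mathcal N(\vartheta_i,2\sigma_i^2)$. By a union bound, with probability at least $1-1/n$,
\[
\norm{x-\vartheta}_\infty\le2\sqrt{2\log n}\,\max_i\sigma_i .
\]
On this event, $\norm{x-T_\P(x)}_\infty\le2\norm{x-\vartheta}_\infty\le\alpha\delta$. So Proposition~\ref{prop:local}(ii) holds for all $0<s\le\alpha\delta$. Multiply it by $2s$ and integrate over this range.
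\end{proof}

\section{Conclusion}

On a long chain with equal weights, resisting a fixed fraction $\alpha<1/2$ of outliers costs a factor of order at least $\sqrt n$ in Euclidean stability if the projection minimizes an even convex loss, whatever the tuning rule. The unavoidable cost is only $(1-2\alpha)^{-1/2}$, asymptotically. Averaging the Huber or log-cosh projection over a tilt achieves this value on every stratigraphic DAG, and it also removes the need for a rule to select a minimizer.

The lower bounds concern the worst case over the measurements, and the data that witness Theorem~\ref{thm:loss} contain a long inverted section. They do not say that the existing maps are unstable on typical data. Two questions remain. One is the best constant for a single asymmetric loss chosen from the data. The other is to find an explicit map attaining Theorem~\ref{thm:exact} when the weights are unequal and the outliers are counted rather than weighted.

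\end{document}
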